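# The Complexity of Predicting the Performance Ratio of Nested Rollout Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** A rollout algorithm can serve as the base policy of another rollout algorithm, and so on up to a depth $d$. We ask how hard it is to predict the performance ratio of this nested algorithm in a given instance of the 0-1 knapsack problem, for five classical greedy base policies, when $d$ is part of the input. If each level runs only its first iteration, the ratio is computable in pseudo-polynomial time. If each level runs two or more iterations, or all of them, it is PSPACE-hard to decide whether the ratio is 1. This holds for every deterministic tie-breaking rule, and even for data written in unary, where the knapsack problem itself is solvable in polynomial time. For the *Improved Greedy Algorithm*, whose ratio at depth $d$ is always at least $d/(d+1)$, it remains PSPACE-hard to distinguish a ratio of 1 from a ratio below $d/(d+1)+d^{-c}$, for any fixed integer $c\ge2$. Similar gaps hold for the other four policies.

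**Keywords** Rollout algorithms · Knapsack problem · Minimum performance ratio · PSPACE-completeness

## 1 Introduction

A rollout algorithm builds a solution one decision at a time. It evaluates each available decision by letting a heuristic, the base policy, complete the solution [1]. The result is again a heuristic, so the construction can be repeated. Such nested rollouts are the on-line counterpart of policy iteration. They have been applied to solitaire by [2] and to sequence generation by [3], and they underlie nested Monte Carlo search [4]. The running time of the direct recursion grows exponentially with the number of levels, which we call the depth.

Bertazzi [5] studied the performance ratio of rollout algorithms of depth one for the 0-1 knapsack problem, with five greedy base policies. He introduced minimum performance ratios, which bound the ratio of the rollout algorithm in a given instance by means of the ratio $\alpha$ of its base policy in that instance. For the *Greedy Algorithm* his bound is $\max\{\alpha,1-\alpha\}$, so a worse base solution can certify a better rollout solution. All his bounds come from the first iteration, and in his worst-case instances the later iterations gain nothing. The average-case analysis of Mastin and Jaillet [6] also concerns the first iteration.

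This suggests two questions about nested rollouts. The first is: Can the performance ratio in a given instance be found without going through the exponential recursion? One may expect so when the data are small, since dynamic programming then gives the optimal profit-to-go from every state. The second is: If the exact ratio is out of reach, can we at least compute a minimum performance ratio that improves on the general guarantee in the instances where the algorithm is optimal?

We answer both questions for the five base policies of [5], applied to the items that still fit, when the depth is part of the input. With one iteration per level, the ratio is computable in pseudo-polynomial time (Theorem 4.1). With two or more iterations per level, deciding whether it equals 1 is PSPACE-hard, even for unary data (Theorem 4.2). In the same setting we prove hardness with a gap (Theorem 5.1). For two of the policies, the gap covers all but a vanishing fraction of the interval between the general guarantee and 1. Thus the second iteration takes the prediction problem for unary data from P to PSPACE-hardness. The reason is that a good estimate can draw the algorithm away from a better solution that it would otherwise have found. This implements a negation, and nested negations evaluate a two-player game.

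The closest results known to us concern other algorithms. Bodlaender, Thilikos and Yamazaki [7] proved that it is coNP-complete to recognize the graphs in which the minimum degree heuristic always achieves a given ratio for the independent set problem, which is itself NP-hard. Following [8] and [9], Fearnley and Savani [10] proved that it is PSPACE-complete to predict the pivots of Dantzig's simplex rule, and of the corresponding single-switch policy iteration, as well as which optimal solution is reached. Their construction simulates a circuit along an exponentially long run. Ours concerns the profit obtained after a linear number of improvement rounds, and its hardness comes from the branching of the recursion. We are not aware of an earlier hardness result for nested rollout algorithms on the knapsack problem.

Section 2 recalls the problem and the base policies. Section 3 defines the nested algorithms and collects their basic properties. Sections 4 and 5 treat the first and the second question, respectively.

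## 2 The 0-1 Knapsack Problem

An instance has an integer capacity $b$ and $n$ items, with positive integer weights $w_i\le b$ and profits $p_i$. We write $w(T)$ and $p(T)$ for sums over a set $T$, and $T+i$ for $T\cup\{i\}$. A set is feasible if $w(T)\le b$, and $z^*$ is the largest profit of a feasible set. The performance ratio of an algorithm in an instance is its profit divided by $z^*$. The density of item $i$ is $p_i/w_i$. Dynamic programming computes $z^*$ in $O(nb)$ operations [11].

The base policies are the following. Ties in the orderings are broken by index.

**The Greedy Algorithm (G)** It inserts the items by non-increasing density and stops at the first one that does not fit.

**The Improved Greedy Algorithm (IG)** It uses the same order, but skips the items that do not fit.

**The $p_i$-Greedy Algorithm (PG)** It inserts the items by non-increasing profit and skips those that do not fit.

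**The Ext-Greedy Algorithm (EG)** It returns the better of the solutions of G and of the *single-item rule*, which inserts only the most profitable item.

**The Improved Ext-Greedy Algorithm (IEG)** It returns the better of the solutions of IG and PG.

We refer to G, IG, PG and the single-item rule as the *components* of these policies.

## 3 Nested Rollout Algorithms for the 0-1 Knapsack Problem

For a feasible set $T$, let $F(T)=\{i\notin T: w(T+i)\le b\}$. The residual instance has items $F(T)$ and capacity $b-w(T)$. Thus, in line with the assumption $w_i\le b$, items that no longer fit are discarded before the base policy is called. Let $X_0(T)$ be the union of $T$ and the solution of the base policy on the residual instance.

Fix a number $\tau\in\{1,2,\dots,\infty\}$ of iterations per level. We define $X_d(T)$ for $d\ge1$ as follows, writing $z_d(T)=p(X_d(T))$ for all $d\ge0$.

**Algorithm $X_d(T)$**

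1. Repeat $\tau$ times, stopping earlier if $F(T)=\emptyset$:
   - (a) Select an item $i\in F(T)$ that maximizes $z_{d-1}(T+i)$.
   - (b) Set $T:=T+i$.
2. Return $X_{d-1}(T)$.

Ties in Step 1(a) are resolved by a deterministic *tie-breaking rule*, which may depend on the instance, the depth and the current set. The nested rollout algorithm of depth $d$ has profit $z_d(\emptyset)$. The usual algorithm has $\tau=\infty$, and its case $d=1$ is the one studied in [5].

The first lemma is the sequential improvement argument of [1].

**Lemma 3.1** *If $d\ge0$ and $F(T)\ne\emptyset$, then*
$$z_d(T)\le\max_{i\in F(T)}z_d(T+i)\le z_{d+1}(T).$$

*Proof* For the left inequality with $d=0$, let $i$ be the first item inserted by the component that produces $X_0(T)$. Started from $T+i$, that component produces a superset of $X_0(T)$.

Assume the left inequality at depth $d$. Let $T=T_0,T_1,\dots$ be the sets obtained by repeating the selection step of depth $d+1$, where the sequence is constant once no item fits. Then $z_d(T_k)$ is non-decreasing in $k$. Hence $z_{d+1}(T)=z_d(T_\tau)\ge z_d(T_1)$, which is the right inequality. Also $z_{d+1}(T)\le z_d(T_{\tau+1})=z_{d+1}(T_1)$, which gives the left inequality at depth $d+1$. □

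**Lemma 3.2**

(a) *For every feasible $Z\supseteq T$ with $|Z|\le|T|+d$, we have $z_d(T)\ge z_0(Z)$.*

(b) *Let $\tau\ge2$ and $d\ge1$, and let $i$ be the first item selected by $X_d(T)$. For every feasible $Z\supseteq T+i$ with $|Z|\le|T|+d+1$, we have $z_d(T)\ge z_0(Z)$.*

*Proof* Part (a) follows by repeated use of Lemma 3.1. It also covers $Z=T+i$ in (b). Otherwise take $j\in Z\setminus(T+i)$, and let $T_2$ be the set reached after two selections. Then
$$z_d(T)\ge z_{d-1}(T_2)\ge z_{d-1}(T+i+j)\ge z_0(Z).\qquad\square$$

By part (a), the nested algorithms inherit the classical guarantees of partial enumeration (see Sahni [12] and [11]). We include the standard proof, since these guarantees are the benchmark for Section 5.

**Corollary 3.1** *The performance ratio at depth $d$ is at least $\frac d{d+1}$ with base policy IG, and at least $\frac{d+1}{d+2}$ with base policy IEG.*

*Proof* Let $O$ be an optimal set. By Lemma 3.2(a) we may assume $|O|>d$. Let $Z$ consist of its $d$ most profitable items, and let $q\le z^*/(d+1)$ be the largest profit in $O\setminus Z$.

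Suppose that IG, started from $Z$, rejects an item of $O\setminus Z$, and let $k$ be the first one. Let $J$ consist of $k$ and the items inserted by IG before it. Then $w(J)>w(O\setminus Z)$, and no item of $O\setminus(Z\cup J)$ is denser than an item of $J$. Hence $p(J)\ge p(O\setminus Z)$.

So IG reaches at least $z^*-q$ from $Z$, whether or not it rejects such an item. PG reaches at least $(d+1)q$ from $Z$. Both claims follow from Lemma 3.2(a). □

## 4 Computing the Performance Ratio

### 4.1 One Iteration per Level

**Theorem 4.1** *Let $\tau=1$. For each of the five base policies and every depth $d$, the ratio $z_d(\emptyset)/z^*$ can be computed in $O(n^2b^3)$ arithmetic operations.*

*Proof* For $\tau=1$ and $F(T)\neq\emptyset$, we have $z_d(T)=\max_{i\in F(T)}z_{d-1}(T+i)$. Together with Lemma 3.2(a), this gives
$$z_d(\emptyset)=\max\{z_0(Z): Z\text{ feasible},\ |Z|\le d\}.$$

It suffices to compute this maximum separately for each component and each value $r\in\{0,\dots,b\}$ of $b-w(Z)$. Scan the items in the order used by the component. Each item is either assigned to $Z$ or offered to the component, which ignores it if $w_i>r$.

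The state records the cardinality and the weight assigned to $Z$ so far, the weight inserted by the component, and whether the component has stopped. This determines the response to an offered item. Store the largest total profit for each state, and accept the final states with $|Z|\le d$ and $w(Z)=b-r$. For each $r$ there are $n$ stages with $O(nb^2)$ states. □

### 4.2 Two or More Iterations per Level

**Theorem 4.2** *Fix one of the five base policies, $\tau\in\{2,3,\dots,\infty\}$ and a tie-breaking rule. Given an instance and a depth $d$, all written in unary, it is PSPACE-hard to decide whether $z_d(\emptyset)=z^*$. The problem is PSPACE-complete if the rule is computable in polynomial space.*

We reduce from Directed Edge Geography. A directed graph and a starting vertex $v_0$ are given. Two players alternately move a marker along an unused arc leaving its current vertex, and a player who cannot move loses. Schaefer [13] proved that deciding whether the first player wins is PSPACE-complete.

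Let the vertices be $1,\dots,\nu$, and let there be $m\ge1$ arcs. We may assume that there are no loops, because a loop can be replaced by a directed triangle through two new vertices. Set $D=m+1$.

**Tokens.** Let $E$ contain one token for each arc, and $D+1$ tokens of each of three further types $r$, $s$ and $u$. Give the arc $(x,y)$ the vector
$$(1,\,0,\,0,\,0,\ \nu+y-x,\ \nu^2+y^2-x^2),$$
and give the types $r,s,u$ the second, third and fourth unit vectors. The *size* $\sigma_i$ of a token is twice the integer that has its vector as digits in base $2\nu^2|E|+1$.

No carries occur when these vectors are added. Hence, for $Y\subseteq E$, the total size $\sigma(Y)$ determines the number of tokens of each type. It also determines the sums $\sum(y-x)$ and $\sum(y^2-x^2)$ over the arcs in $Y$.

We say that $Y$ *points to* the vertex $v$ if these sums equal $v-v_0$ and $v^2-v_0^2$, respectively. We call $Y$ *valid* if it points to some vertex. The empty set points to $v_0$. The use of the pairs $(v,v^2)$ is the classical device for constructing Sidon sets [14].

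**Lemma 4.1** *Let $Y$ point to $v$, and let $e=(x,y)$ be an arc outside $Y$. Then $Y+e$ is valid if and only if $x=v$, and in that case it points to $y$.*

*Proof* If $Y+e$ points to $v'$, then $v'-v=y-x\ne0$ and $v'^2-v^2=y^2-x^2$. Dividing gives $v'+v=y+x$, so $x=v$ and $y=v'$. The converse is immediate. □

**Costs.** Let $j(Y)$ and $u(Y)$ be the numbers of arcs and of $u$-tokens in $Y$. A *prize* is a valid set of $D+1$ tokens with exactly one $r$-token and no $u$-token. A *bait* is a set of $D$ tokens with no $s$-token and no $u$-token. With $\Gamma=3D+2$, define, for $|Y|\in\{D,D+1\}$,
$$\varphi(Y)=\begin{cases}2j(Y)&\text{if $Y$ is a prize,}\\ 2j(Y)+3&\text{if $Y$ is a bait,}\\ \Gamma-u(Y)&\text{for the other sets of $D$ tokens,}\\ \Gamma&\text{for the other sets of $D+1$ tokens.}\end{cases}$$
This cost depends only on $\sigma(Y)$. It is at most $2D+1$ in the first two cases, and between $2D+2$ and $\Gamma$ in the last two. For $|Y|\le D$, let $\varphi^*(Y)$ be the least cost of a superset of $Y$ with $D$ or $D+1$ tokens.

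The idea is as follows. After $j$ moves, an $r$-token will have estimated cost $2j+3$, although selecting it leads to cost $2j$. A winning move will have estimated cost $2j+2$. The algorithm therefore reaches cost $2j$ exactly when no winning move is available.

**The core instance.** Put
$$A=\sigma(E),\qquad B=2A+3,\qquad Q=D+3,\qquad \Lambda=Q(\Gamma+2).$$
Note that $A$ is even. The items are the tokens, a *key* $\kappa$, and one *filler* $f_\ell$ for each
$$\ell\in\{2,3,\dots,A+1\}\cup\{A+2,A+4,\dots,2A+2\}.$$
A filler is a *closer* if $\ell=B-1-\sigma(Y)$ for some set $Y$ of $D$ or $D+1$ tokens. Otherwise it is a *trap*. Closers have even $\ell\ge A+2$. Each item has a size, a penalty and a rank:

| Item | Size $\sigma_i$ | Penalty $\pi_i$ | Rank $h_i$ |
|---|---|---|---|
| token | as above | $1$ | $0$ |
| key | $1$ | $1$ | $B$ |
| closer $f_\ell$, with $\ell=B-1-\sigma(Y)$ | $\ell$ | $Q\varphi(Y)+D+2-\lvert Y\rvert$ | $\ell$ |
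| trap $f_\ell$ | $\ell$ | $\Lambda$ | $\ell$ |

With $n$ the number of items, set $L=nB^2+1$, $M=\Lambda L+1$, and
$$w_i=\sigma_i(L-h_i),\qquad p_i=M\sigma_i-\pi_i,\qquad b=LB.$$
All these numbers are polynomial in $\nu+m$. The closers and their penalties are found by the subset-sum dynamic program on $E$. Hence the instance can be written in unary in polynomial time.

The instance has the following properties.

**(P1)** For every integer $\ell$, we have $w(T)\le L\ell$ if and only if $\sigma(T)\le\ell$. This holds because $\sum_i\sigma_ih_i<L$. In particular, $T$ is feasible if and only if $\sigma(T)\le B$.

**(P2)** A set of larger size has larger profit. Indeed, $p(T)=M\sigma(T)-\pi(T)$, with $1\le\pi_i\le\Lambda$ and $M>(n+1)\Lambda$.

**(P3)** The density order is the key, then the fillers by decreasing size, then the tokens. All densities exceed 1. Indeed, the density of $i$ lies between $(M-\Lambda)/(L-h_i)$ and $M/(L-h_i)$, and $h_i>h_k$ implies
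$$(M-\Lambda)(L-h_k)-M(L-h_i)\ge M-\Lambda L>0.$$

Call a feasible set *regular* if it has size $B$ and contains no trap, and *irregular* otherwise. Two closers do not fit together, and the tokens and the key have total size less than $B$. Hence a regular set contains exactly one closer and, by parity, the key.

The regular sets are therefore the sets $Y+\kappa+f_{B-1-\sigma(Y)}$ with $Y\subseteq E$ and $|Y|\in\{D,D+1\}$. Such a set has at least $D+2$ items and profit $MB-Q-Q\varphi(Y)$. Every irregular set has profit at most $MB-\Lambda$, which is smaller. Since there is a prize without arcs,
$$z^*=MB-Q.$$
The formula in (P2) also gives the following property.

**(P4)** If $T$ contains no trap, every irregular $Z\supseteq T$ satisfies $p(Z)\le MB-\pi(T)-\Lambda$. Equality holds exactly when $Z$ consists of $T$ and one trap of size $B-\sigma(T)$.

**Analysis.** From now on $\tau\ge2$. For a feasible $T$ with $|T|\le D$, abbreviate
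$$X(T)=X_{D-|T|}(T),\qquad z(T)=p(X(T)).$$
If $|T|<D$, the first item selected by $X(T)$ maximizes $z(T+i)$. The next lemma shows that inserting the key or a filler early never gives a regular set.

**Lemma 4.2** *If $T$ is feasible, $|T|\le D$ and $T\not\subseteq E$, then $X(T)$ is irregular.*

*Proof* We may assume that $T$ contains no trap. Let $Y=T\cap E$ and $\ell=B-\sigma(T)$, and note that $|Y|<D$. We first check that $f_\ell$ exists and is a trap.

- If $T=Y+\kappa$, then $\ell=B-1-\sigma(Y)$ is even and at least $A+2$. The filler $f_\ell$ is not a closer, because $\sigma(Y)$ determines $|Y|$.
- If $T$ contains a closer $f_{B-1-\sigma(Y')}$, then $\ell\le A+1$. Moreover, $\ell=\sigma(Y')-\sigma(Y)$ if $\kappa\in T$, and $\ell$ is one more otherwise. This difference is even, non-zero and at least $-1$, so it is at least 2. Hence $f_\ell$ is a trap, and so is $f_{\ell-1}$ if $\kappa\notin T$.

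We now use downward induction on $|T|$. Let $|T|=D$. PG and the single-item rule add just one item, of size $\ell$. If $\kappa\in T$, then G and IG add just $f_\ell$. If $\kappa\notin T$, they add $\kappa$ and find that $f_\ell$ no longer fits. Then G stops, while IG adds the trap $f_{\ell-1}$. In every case, the result contains a trap or has at most $D+1$ items.

Let $|T|<D$. All the sets $X(T+i)$ are irregular by induction. By (P4), $f_\ell$ is the unique maximizer of $z(T+i)$, so $X(T)$ contains a trap. □

**Lemma 4.3** *For $Y\subseteq E$ with $|Y|\le D$, the set $X(Y)$ is regular. Write $z(Y)=z^*-Q\gamma(Y)$. If $|Y|=D$, then $\gamma(Y)=\varphi(Y)$. If $|Y|<D$, then*
$$\gamma(Y)=\varphi^*(Y+i)\quad\text{for some token $i\notin Y$ that minimizes }\gamma(Y+i).$$
*In particular, $\gamma(Y)\ge\varphi^*(Y)$.*

*Proof* Let $Y'$ consist of $D$ or $D+1$ tokens. The residual size $\ell=B-\sigma(Y')$ is odd and at least $A+3$, so the largest item that fits is the closer $f_{\ell-1}$. G and IG insert $\kappa$ and then this closer. PG inserts the same two items in the opposite order, and the single-item rule is worse. Thus every base policy gives
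$$z_0(Y')=z^*-Q\varphi(Y').\tag{1}$$
This proves the case $|Y|=D$.

Let $|Y|<D$. All remaining tokens fit and, by downward induction, lead to regular sets. By Lemma 4.2, all other items lead to irregular sets. So the first selected item is a token $i$ that minimizes $\gamma(Y+i)$. Lemma 3.2(b) and (1) give $z(Y)\ge z^*-Q\varphi^*(Y+i)$. Hence $X(Y)$ is regular. Since it contains $Y+i$, equality holds. □

**Lemma 4.4** *Let $Y\subseteq E$, $|Y|\le D$ and $j=j(Y)$.*

(a) *If $Y$ contains an $s$-token or a $u$-token, then $\gamma(Y)=\Gamma-u(Y)-(D-|Y|)\ge2D+2$.*

(b) *If $Y$ contains an $r$-token, but no $s$-token or $u$-token, then $\gamma(Y)=2j+3$.*

(c) *If $Y$ is the set of arcs used in the first $j$ moves of a play, then $\gamma(Y)=2j+2$ if the player to move has a winning strategy, and $\gamma(Y)=2j$ otherwise.*

(d) *If $Y\ne\emptyset$, then $\gamma(Y)\ge2$.*

*Proof* We prove (a)–(c) by downward induction on $|Y|$, using Lemma 4.3. Parts (a) and (b) hold for $|Y|=D$ by the definition of $\varphi$. In (c) we always have $|Y|\le m<D$. So let $|Y|<D$.

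(a) Adding a $u$-token gives the stated value of $\gamma$, and adding any other token gives one more. Hence a $u$-token is selected. No superset of the resulting set is a prize or a bait. The cheapest one is obtained by adding $u$-tokens up to cardinality $D$, and it has the stated cost.

(b) Adding an $r$-token gives $2j+3\le2D+1$. Adding an arc gives $2j+5$, and any other token gives at least $2D+2$. Hence another $r$-token is selected, which excludes all prizes. The cheapest superset is then a bait with $j$ arcs.

(c) Adding an $r$-token gives $2j+3$, and adding an $s$-token or a $u$-token gives more. If an unused arc $e$ is not a legal move, then $Y+e$ is not valid, by Lemma 4.1. Every prize containing $Y+e$ then has at least $j+2$ arcs, so
$$\gamma(Y+e)\ge\varphi^*(Y+e)\ge\min\{2j+4,\ 2j+5,\ 2D+2\}=2j+4.$$
By induction, a legal move gives $2j+2$ if it is winning, and $2j+4$ otherwise.

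If a winning move exists, some winning move $e$ is therefore selected, and $\gamma(Y)=\varphi^*(Y+e)=2j+2$. If none exists, an $r$-token $i$ is selected, and $\gamma(Y)=\varphi^*(Y+i)=2j$. In both cases the minimum is attained by a prize with no further arcs.

(d) By (a) and (b), we may assume that $Y$ consists of arcs. Then $\gamma(Y)\ge\varphi^*(Y)\ge2j\ge2$. □

*Proof of Theorem 4.2* By Lemma 4.4(c) with $Y=\emptyset$,
$$z_D(\emptyset)=\begin{cases}z^*-2Q&\text{if the first player wins,}\\ z^*&\text{if the first player loses.}\end{cases}\tag{2}$$
As PSPACE is closed under complement, this proves hardness.

For membership, Lemma 3.2(a) shows that the answer is positive if $d\ge n$. Otherwise the recursion has at most $n$ levels, each using polynomial space. The value $z^*$ is also computable in polynomial space. □

In the core instance, depth $D+1$ always gives an optimal solution, by Lemma 3.2(a) and (1). So it is PSPACE-hard to decide whether one level can be saved, even when a sufficient depth is known.

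## 5 Computing a Minimum Performance Ratio

The two profits in (2) are relatively close, so they leave room for a good estimate of the performance ratio. We now widen the gap. Let
$$K=d\ \text{ for G and IG},\qquad K=d+1\ \text{ for PG, EG and IEG}.$$

**Theorem 5.1** *Fix one of the five base policies, $\tau\in\{2,3,\dots,\infty\}$, a tie-breaking rule and an integer $c\ge2$. Given an instance and a depth $d\ge3$, all written in unary, it is PSPACE-hard to distinguish between*
$$\frac{z_d(\emptyset)}{z^*}=1\qquad\text{and}\qquad\frac{z_d(\emptyset)}{z^*}<\frac K{K+1}+\frac1{d^c}.$$

For IG and IEG, the constant $K/(K+1)$ is best possible, since by Corollary 3.1 the ratio is never smaller.

**The extended instance.** In the proof, $b$, $z^*$, $X$ and $z$ continue to refer to the core instance. Put $d=D+1$, so that $K\ge3$. Let $C$ be the set of all core items, and set
$$P=M\sigma(C),\qquad \Pi=d^c(2K^2P+2),\qquad \Omega=w(C)+2\Pi,\qquad b'=K^2\Omega.$$
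Note that $P\ge p(C)\ge z^*$ and $\Omega>w(C)>b$. The extended instance has capacity $b'$. It contains the core items and the following new items.

| Item | Copies | Weight | Profit |
|---|---|---|---|
| $\bar r$ | $K$ | $K\Omega$ | $\Pi$ |
| $\bar s$ | $K$ | $(K-1)\Omega$ | $\Pi-2KP$ |
| $\bar u$ | $K$ | $K\Omega+1$ | $\Pi+2P$ |
| $g$ | 1 | $b'-b$ | $p_g=K\Pi-z^*+1$ |
| $g_\ell$, for $1\le\ell\le B$ | 1 each | $b'-b+L\ell$ | $p_g+M\ell-2Q$ |

We call the first three types *medium* and the others *giant*. All numbers remain polynomially bounded. The core items fit together in $b'$, and they precede the new items in the density order, since the latter have density less than 1. A giant item does not fit with any other new item.

The feasible sets are of the following kinds.

**(F1)** The item $g$ together with a feasible set of the core instance. The profit is at most $K\Pi+1$. If the core part is irregular, the profit is at most $p_g+MB-\Lambda<K\Pi$.

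**(F2)** An item $g_\ell$ together with a core set $Z$ such that $\ell+\sigma(Z)\le B$, by (P1). The profit is
$$p_g+M(\ell+\sigma(Z))-\pi(Z)-2Q\le K\Pi+1-Q<K\Pi.$$

**(F3)** The $K$ copies of $\bar r$. They fill the knapsack and have profit $K\Pi$.

**(F4)** A *jackpot*, made of one copy of $\bar r$ and all $K$ copies of $\bar s$. It fills the knapsack and has profit $(K+1)\Pi-2K^2P\ge K\Pi+2$.

**(F5)** Any other set without a giant item. It has at most $K$ medium items, and its profit is at most $K\Pi-P<p_g$.

To verify (F5), note that the $K+1$ lightest medium items form a jackpot. Also, $K$ medium items with no copy of $\bar s$ fit only as in (F3). A set with $K$ medium items, including a copy of $\bar s$, has profit at most
$$(\Pi-2KP)+(K-1)(\Pi+2P)+P=K\Pi-P.$$
A set with fewer medium items satisfies the same bound, since $\Pi>2KP$. In particular, the jackpots are the optimal solutions.

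For a feasible $T$ with $|T|\le d$, let $X'(T)$ be the solution obtained from $T$ at depth $d-|T|$ in the extended instance, and let $z'(T)$ be its profit. Once $g$ is inserted, the algorithm runs on the core instance with an induced tie-breaking rule. Section 4 applies to every rule. Hence, for each feasible set $T$ of the core instance with $|T|\le D$,
$$z'(T+g)=p_g+z(T).\tag{3}$$

We also have
$$z'(T)\ge p(Z)\quad\text{for every feasible }Z\supseteq T\text{ with }|Z|=K.\tag{4}$$
If $K=d$, this follows directly from Lemma 3.2(a). If $K=d+1$, apply that lemma to $Z$ minus one item of $Z\setminus T$. The policies PG, EG and IEG then gain at least the profit of the most profitable item that fits.

**Lemma 5.1** *If $i$ is a copy of $\bar r$, then $z'(\{i\})=K\Pi$. If $i$ is a copy of $\bar s$ or $\bar u$, then $z'(\{i\})<K\Pi$.*

*Proof* We first show that $X'(T)$ is not a jackpot whenever $|T|\le d$ and $T$ contains a copy of $\bar s$. We use downward induction on $|T|$, and may assume that $T$ is contained in a jackpot.

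Let $|T|=d$. At least one item of the jackpot is missing, so G and IG begin by inserting the key. The other two components occur only when $K=d+1$, and then two items are missing. The single-item rule adds only one item. PG begins with a copy of $\bar u$, which fits because $2(K-1)\Omega\ge K\Omega+1$. Thus no component produces a jackpot.

Let $|T|<d$, and let $Z$ consist of $T$ and $K-|T|$ copies of $\bar u$. This set is feasible, since
$$w(Z)\le(K-1)\Omega+(K-1)(K\Omega+1)\le b'.$$
By (4), a copy $k$ of $\bar u$ has $z'(T+k)\ge p(Z)$. If $k$ is a copy of $\bar r$ or $\bar s$, then $X'(T+k)$ is not a jackpot, by induction. It therefore has at most $K$ medium items, and its profit is at most $p(Z)-2P+P<p(Z)$. So the first selected item belongs to no jackpot, which completes the induction.

If $i$ is a copy of $\bar s$ or $\bar u$, it follows that $X'(\{i\})$ is of kind (F5).

Let $i$ be a copy of $\bar r$. By (4), adding a second copy gives an estimate of at least $K\Pi$. Adding any other item leads to a set of kind (F5). So a second copy is selected, which excludes the jackpots. Hence $z'(\{i\})\le K\Pi$, and (4) gives equality. □

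**Lemma 5.2** *If $i$ is a core item, then $z'(\{i\})<K\Pi$.*

*Proof* Call a set *high* if it consists of $g$ and a regular core set. By (F1)–(F5), a feasible set that contains a core item and is not high has profit less than $K\Pi$. It therefore suffices to show that $X'(T)$ is not high for any non-empty $T\subseteq C$ with $|T|\le d$.

We use downward induction on $|T|$, and may assume that $T$ is contained in a regular set. Then $T$ has no trap, and $\ell=B-\sigma(T)\ge1$ because $|T|\le D+1$. The item $g_\ell$ fits with $T$.

Let $|T|=d$. G and IG insert all remaining core items, including the traps. The item $g_\ell$ is more profitable than $g$ and than every core item. So PG and the single-item rule begin with a new item other than $g$. No component produces a high set.

Let $|T|<d$, and put
$$\theta=p(T+g_\ell)=p_g+MB-\pi(T)-2Q>p_g.$$
We claim that $z'(T+k)<\theta$ for every item $k\ne g_\ell$ that fits.

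First take $k=g$ and use (3). If $T\subseteq E$, then $z(T)\le MB-3Q$ by Lemma 4.4(d), while $\pi(T)=|T|<Q$. If $T\not\subseteq E$, then $z(T)\le MB-\pi(T)-\Lambda$ by Lemma 4.2 and (P4), while $\Lambda>2Q$. In both cases $z'(T+g)<\theta$.

For any other $k$, the set $X'(T+k)$ is not high. This holds by induction if $k$ is a core item, and is immediate otherwise. The set contains $T$ and differs from $T+g_\ell$. Its profit is less than $\theta$: in case (F1) by (P4), in case (F2) by the profit formula and (P2), and in case (F5) because $\theta>p_g$.

This proves the claim. Hence $g_\ell$ is selected, and $X'(T)$ is not high. □

*Proof of Theorem 5.1* Consider the first selection at depth $d$ from the empty set. By Lemmas 5.1 and 5.2 and by (F2), the copies of $\bar r$ have estimate $K\Pi$, and every other item except possibly $g$ has a smaller estimate. By (2) and (3), the estimate of $g$ is $K\Pi+1-2Q$ if the first player wins, and $K\Pi+1$ otherwise.

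If the first player wins, a copy of $\bar r$ is selected. Apply Lemma 3.2(b) to the jackpot containing it when $K=d$. When $K=d+1$, apply it to this jackpot minus one copy of $\bar s$, whose profit the base policy recovers as in (4). In both cases the algorithm obtains the profit of a jackpot, so its ratio is 1.

If the first player loses, $g$ is selected, and the profit is at most $K\Pi+1$. With $\xi=2K^2P<\Pi$, the ratio is at most
$$\frac{K\Pi+1}{(K+1)\Pi-\xi}=\frac K{K+1}+\frac{K+1+K\xi}{(K+1)\big((K+1)\Pi-\xi\big)}\le\frac K{K+1}+\frac{1+\xi}{\Pi}<\frac K{K+1}+\frac1{d^c}.\qquad\square$$

This answers the second question.

**Corollary 5.1** *In the setting of Theorem 5.1, let $\beta(I,d)$ be a lower bound on the performance ratio at depth $d$ in the instance $I$. Suppose that $\beta(I,d)\ge K/(K+1)+d^{-c}$ whenever $d\ge3$ and the ratio equals 1. Then $\beta$ is not computable in time polynomial in the unary length of $(I,d)$, unless $\mathrm P=\mathrm{PSPACE}$.*

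*Proof* Comparing $\beta(I,d)$ with $K/(K+1)+d^{-c}$ distinguishes the two cases of Theorem 5.1. □

The bound $\beta$ is free to use the ratio $\alpha$ of the base policy, an optimal solution, and the one-iteration ratios of Theorem 4.1. For unary data, all of these are computable in polynomial time.

## 6 Conclusions

For five greedy base policies, unary data and a depth given in the input, the difficulty of predicting a nested rollout algorithm depends on the number of iterations per level. With one iteration, the performance ratio is computable in polynomial time. With two or more, it is PSPACE-hard to decide whether the algorithm is optimal, although an optimal solution is easy to find. For IG and IEG, it is even PSPACE-hard to tell an optimal run from one that barely exceeds the guarantee of partial enumeration.

The hardness results need a growing depth, since the algorithm runs in polynomial time at every fixed depth, given a polynomial-time tie-breaking rule. For G, EG and PG, we have not shown that the gap in Theorem 5.1 is the widest possible. It would be interesting to know whether, for PG, a ratio of 1 is hard to distinguish from a ratio close to 0.
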